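# Strong Convergence with Sharp Residual Bounds for Variational Inequality, Equilibrium and Fixed Point Problems in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite, consistent system of equilibrium problems, variational inequalities and fixed point problems in a Hadamard space. The data are monotone bifunctions with resolvents, inverse strongly monotone mappings, and demimetric mappings with Δ-demiclosed relaxations. We give a strongly convergent viscosity algorithm whose root mean square residual after $n$ steps is at most $2R/\sqrt{n+1}$, where $R>0$ is the initial distance to the solution set. No deterministic method has a smaller guarantee for this class. If the associated mappings are nonexpansive, the bound becomes $R/(\sqrt{n+2}-1)$, and $R/\sqrt n$ in Hilbert spaces. The latter is exactly optimal when no mapping has weight above $1/2$. For metric projections we find the exact optimal bound valid for all Hadamard spaces and all numbers of sets. It is asymptotic to $R/\sqrt{2en}$, so the acceleration available in Hilbert spaces is lost.

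*Key words and phrases.* Hadamard space, viscosity iteration, demimetric mapping, equilibrium problem, variational inequality, minimax complexity.

*Mathematics Subject Classification.* 47H09, 47J25, 90C60.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Hadamard space $X$, and write $F(T)$ for the fixed point set of a mapping $T$. We use the quasilinearization of Berg and Nikolaev [6],
$$2\langle\overrightarrow{xy},\overrightarrow{uv}\rangle=d^2(x,v)+d^2(y,u)-d^2(x,u)-d^2(y,v),$$
and put $\Psi_T(x,y)=d^2(x,y)+d^2(Tx,Ty)-2\langle\overrightarrow{TxTy},\overrightarrow{xy}\rangle$. A mapping $T:C\to X$ is called:

(a) *nonexpansive* if $d(Tx,Ty)\le d(x,y)$ for all $x,y\in C$;

(b) *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $d(Tx,q)\le d(x,q)$ for all $x\in C$, $q\in F(T)$;

(c) *$\eta$-inverse strongly monotone*, $\eta>0$, if $d^2(x,y)-\langle\overrightarrow{TxTy},\overrightarrow{xy}\rangle\ge\eta\Psi_T(x,y)$ for all $x,y\in C$;

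(d) *$\kappa$-demimetric*, $\kappa<1$, if $F(T)\neq\emptyset$ and $\langle\overrightarrow{xq},\overrightarrow{xTx}\rangle\ge\frac{1-\kappa}2d^2(x,Tx)$ for all $x\in C$, $q\in F(T)$.

The equilibrium problem for $f:C\times C\to\mathbb R$ and the variational inequality for $T$ have the solution sets
$$EP(f,C)=\{x\in C:f(x,y)\ge0\ \ \forall y\in C\},\qquad VI(C,T)=\{x\in C:\langle\overrightarrow{Txx},\overrightarrow{xy}\rangle\ge0\ \ \forall y\in C\}.$$
In Hadamard spaces they were studied by Kumam and Chaipunya [14] and by Alizadeh, Dehghan and Moradlou [2], respectively.

Throughout, bifunctions are monotone, vanish on the diagonal, and are upper semicontinuous in the first variable and convex and lower semicontinuous in the second. Their resolvents $J_r^f$, $r>0$, are assumed to be defined on $C$. We write $T_\mu x=(1-\mu)x\oplus\mu Tx$ and $S_\lambda x=\lambda x\oplus(1-\lambda)Sx$.

Ugwunnadi, Okeke, Khan and Jolaoso combined these problems by the viscosity method of Moudafi [16].

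**Theorem 1.1** ([22, Theorem 3.1]). *Let $f$ be a bifunction. For $i=1,\dots,N$ let $T_i$ be $\eta_i$-inverse strongly monotone and let $\mu_i\in(0,1]$, $\mu_i<2\eta_i$. Let $S:C\to C$ be $\kappa$-demimetric, with $\kappa\le\lambda\in(0,1)$ and $S_\lambda$ Δ-demiclosed. Let $h:C\to C$ be a contraction, and assume that*
$$\Upsilon=F(S)\cap EP(f,C)\cap\textstyle\bigcap_iVI(C,T_i)\ne\emptyset .$$
*Given $x_1\in C$ and positive weights $\omega_i$ with sum one, put*
$$\begin{cases}u_n=J^f_{r_n}x_n,\qquad y_n=\bigoplus_i\omega_iP_C(T_i)_{\mu_i}u_n,\\ x_{n+1}=\alpha_nh(x_n)\oplus(1-\alpha_n)[\beta_ny_n\oplus(1-\beta_n)S_\lambda y_n].\end{cases}\tag{1.1}$$
*If $\alpha_n,\beta_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf r_n>0$ and $\inf\beta_n(1-\beta_n)>0$, then $x_n$ converges strongly to the point $p=P_\Upsilon h(p)$.*

We have added the last two conditions, which the proof in [22] uses implicitly (see Example 5.1). We have also corrected a misprint in the range of $\mu_i$.

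Theorem 1.1 does not say how nearly the iterates solve the system. The same is true of the general theorems for strongly quasi-nonexpansive sequences of Aoyama and Kohsaka [3] in Hilbert spaces and of Khatibzadeh and Mohebbi [13] in Hadamard spaces. Barros et al. [5] obtain rates in $\mathbb R^d$ under an error bound.

For a *single* nonexpansive mapping, Halpern's iteration [11] and its viscosity version have residual $O(1/n)$ [8, 20]. In Hilbert spaces Lieder [15] proved the bound $2R/(n+1)$, and Park and Ryu [19] proved that it is exactly optimal. Applied to an average or a composition, these results control the residual of that one mapping. They do not determine the best bound for the individual constraints.

We determine this bound. Each constraint in Theorem 1.1 is the fixed point set of a quasi-nonexpansive, Δ-demiclosed mapping. We therefore consider any finite family $Q_1,\dots,Q_m$ of such mappings with common fixed point set $\Upsilon\neq\emptyset$. For weights $w_i>0$ with sum one, put
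$$\rho(x)=\Big(\sum_iw_i\,d^2(x,Q_ix)\Big)^{1/2},\qquad R=d(x_0,\Upsilon),\qquad \gamma_n=\frac1{\sqrt{2n+1}}\Big(\frac{2n}{2n+1}\Big)^n .$$
For $R>0$, Theorem 3.1 gives one algorithm that converges strongly to $p=P_\Upsilon h(p)$ and has all the guarantees below at every step $n\ge1$. Theorem 3.2 gives the lower bounds, which apply to every deterministic method based on evaluations of the $Q_i$.

| Mappings | Spaces | Guarantee for $\rho$ | Worst-case lower bound |
|---|---|---|---|
| quasi-nonexpansive, Δ-demiclosed | Hadamard | $2R/\sqrt{n+1}$ | the same |
| nonexpansive | Hilbert | $R/\sqrt n$ | the same, if all $w_i\le\frac12$ |
| nonexpansive | Hadamard | $R/(\sqrt{n+2}-1)$ | $R/\sqrt n$, if all $w_i\le\frac12$ |
| metric projections | Hadamard | $\gamma_nR$ | $(1-\frac1{2m-2})\gamma_nR$, if $m\ge2$, $w_i=\frac1m$ |

The first upper bound is the classical Fejér estimate. To our knowledge, the results in the other three lines are new. The last line is specific to nonlinear geometry, since in a Hilbert space Nesterov's method [18] gives $O(R/n)$ for projections. Obstructions to acceleration for gradient oracles on negatively curved manifolds were found by Hamilton and Moitra [12] and by Criscitiello and Boumal [9]. Our construction uses branching of geodesics instead.

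## 2. Preliminaries

The following facts can be found in [4, 6, 7, 21]. In a Hadamard space,
$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y),\tag{2.1}$$
$$\langle\overrightarrow{xy},\overrightarrow{uv}\rangle\le d(x,y)\,d(u,v).\tag{2.2}$$
The projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and
$$d^2(x,P_Dx)+d^2(P_Dx,q)\le d^2(x,q),\qquad q\in D.\tag{2.3}$$
Two applications of (2.3) show that $P_D$ is $1$-inverse strongly monotone.

The barycenter $y=\operatorname{bar}(z_i)$ is the minimizer of $\sum_iw_id^2(\cdot,z_i)$. It lies in every closed convex set containing the $z_i$, and
$$d^2(y,q)+\sum_iw_id^2(y,z_i)\le\sum_iw_id^2(z_i,q),\qquad q\in X.\tag{2.4}$$
Moreover, $d(\operatorname{bar}(z_i),\operatorname{bar}(z_i'))\le\sum_iw_id(z_i,z_i')$.

A bounded sequence *Δ-converges* to $z$ if $z$ is the asymptotic center of each of its subsequences. A bounded sequence in a closed convex set has a subsequence that Δ-converges to a point of that set. A mapping $Q$ is *Δ-demiclosed* if $Qz=z$ whenever $x_n$ Δ-converges to $z$ and $d(x_n,Qx_n)\to0$. Nonexpansive mappings are Δ-demiclosed. Quasi-nonexpansive mappings have closed convex fixed point sets [13, Lemma 3.15].

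**Lemma 2.1** ([1]). *If $x_n$ Δ-converges to $z$, then $\liminf_n[d^2(x_n,y)-d^2(x_n,z)]\ge d^2(y,z)$ for all $y\in X$.*

**Lemma 2.2** ([23]). *Let $s_n\ge0$ and $s_{n+1}\le(1-t_n)s_n+t_n\xi_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup\xi_n\le0$. Then $s_n\to0$.*

The resolvent $u=J_r^fx\in C$ is defined by $f(u,y)+\frac1r\langle\overrightarrow{xu},\overrightarrow{uy}\rangle\ge0$ for all $y\in C$.

**Lemma 2.3** ([2, 14]; see [22, Section 2 and Proposition 3.1]).

(i) *$J_r^f$ is nonexpansive on $C$, and $F(J_r^f)=EP(f,C)$. For $q\in EP(f,C)$ we have $d^2(x,J_r^fx)+d^2(J_r^fx,q)\le d^2(x,q)$.*

(ii) *$F(P_CT_\mu)=VI(C,T)$ for $0<\mu\le1$.*

(iii) *If $S$ is $\kappa$-demimetric and $\kappa\le\lambda\in(0,1)$, then $S_\lambda$ is quasi-nonexpansive and $F(S_\lambda)=F(S)$.*

Expanding the definition of $\Psi_T$ and using (2.2), we get
$$\Psi_T(x,y)=d^2(x,Tx)+d^2(y,Ty)-2\langle\overrightarrow{xTx},\overrightarrow{yTy}\rangle\ge\big(d(x,Tx)-d(y,Ty)\big)^2.\tag{2.5}$$
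If $T$ is $\eta$-inverse strongly monotone, two applications of (2.1) give
$$\begin{aligned}d^2(T_\mu x,T_\mu y)&\le d^2(x,y)-2\mu\big[d^2(x,y)-\langle\overrightarrow{TxTy},\overrightarrow{xy}\rangle\big]+\mu^2\Psi_T(x,y)\\&\le d^2(x,y)-\mu(2\eta-\mu)\Psi_T(x,y).\end{aligned}\tag{2.6}$$
Hence $P_CT_\mu$ is nonexpansive for $0<\mu\le\min\{1,2\eta\}$.

We call $Q_1,\dots,Q_m:C\to C$ an *admissible family* if the $Q_i$ are quasi-nonexpansive and Δ-demiclosed and $\Upsilon=\bigcap_iF(Q_i)\ne\emptyset$. The data of Theorem 1.1 give the admissible family consisting of $J_r^f$, the mappings $P_C(T_i)_{\mu_i}$ and $S_\lambda$. Any finite number of constraints of each type is allowed.

Conversely, on a Hilbert space every nonexpansive $Q$ is $\frac12$-inverse strongly monotone, and every quasi-nonexpansive $Q$ equals $S_\lambda$ for the $\lambda$-demimetric mapping $S=(Q-\lambda I)/(1-\lambda)$. Thus the families used in our lower bounds also come from such systems.

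## 3. Main Results

We begin with a convergence principle. For constant $h$ it is essentially [13, Theorem 2.3]. The usual Hilbert space argument for general $h$ uses the weak continuity of $x\mapsto d^2(x,p)-d^2(x,h(p))$, which is not available here. We therefore first show that the orbit is relatively compact.

**Proposition 3.1.** *Let $\Upsilon\subset C$ be nonempty, closed and convex, and let $h:C\to C$ be a contraction with constant $\theta<1$. Let $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and*
$$x_{n+1}=\alpha_nh(x_n)\oplus(1-\alpha_n)v_n,\qquad x_0,v_n\in C.$$
*Suppose that $\delta_n(q):=d^2(x_n,q)-d^2(v_n,q)\ge0$ for all $q\in\Upsilon$, and that:*

$(*)$ *if $k_j\to\infty$ and $\delta_{k_j}(q)\to0$ for some $q\in\Upsilon$, then $d(x_{k_j},v_{k_j})\to0$ and all Δ-cluster points of $(x_{k_j})$ lie in $\Upsilon$.*

*Then $x_n$ converges strongly to the unique point $p=P_\Upsilon h(p)$.*

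*Proof.* The point $p$ exists by Banach's theorem. Since
$$d(x_{n+1},p)\le(1-(1-\theta)\alpha_n)d(x_n,p)+\alpha_nd(h(p),p),$$
the number $r=\sup_nd(x_n,p)$ is finite. Let $\Upsilon_0=\{q\in\Upsilon:d(q,p)\le2r+1\}$. Below, $K$ denotes positive constants independent of $n$, of $q\in\Upsilon_0$ and of $\tau$.

By (2.1), for $q\in\Upsilon_0$,
$$d^2(x_{n+1},q)-d^2(x_n,q)\le\alpha_nE_n(q)\le K\alpha_n,\tag{3.1}$$
where
$$E_n(q)=d^2(h(x_n),q)-(1-\alpha_n)d^2(h(x_n),v_n)-d^2(x_n,q)-\frac{1-\alpha_n}{\alpha_n}\delta_n(q).$$
Put
$$G(x,q)=d^2(h(x),q)-d^2(h(x),x)-d^2(x,q),\qquad H(x,q)=d^2(h(q),q)+d^2(x,q)-d^2(x,h(q)).$$
Inequality (2.2), applied to $\overrightarrow{h(x)h(q)}$ and $\overrightarrow{xq}$, gives
$$G(x,q)\le H(x,q)-2(1-\theta)d^2(x,q).\tag{3.2}$$
If $k_j\to\infty$ and $E_{k_j}(q)$ is bounded below, then $\delta_{k_j}(q)\to0$. In that case $(*)$ applies, and
$$E_{k_j}(q)\le G(x_{k_j},q)+o(1).\tag{3.3}$$

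**Step 1.** We show that the number
$$\ell=\sup_{n_j\to\infty}\ \inf_{y\in\Upsilon}\ \liminf_jd^2(x_{n_j},y)\in[0,r^2]$$
is zero. Fix $\tau\in(0,1)$. Choose $n_j\to\infty$ such that
$$\liminf_jd^2(x_{n_j},y)\ge\ell-\tau^2\qquad\text{for all }y\in\Upsilon.\tag{3.4}$$
This property passes to subsequences. Choose $l_j<n_j$ with $l_j\to\infty$ and $\sum_{k=l_j}^{n_j-1}\alpha_k\to\tau$. By the definition of $\ell$, after passing to a subsequence there is $q\in\Upsilon$ with $d^2(x_{l_j},q)\le\ell+\tau^2$ for all $j$. In particular, $q\in\Upsilon_0$.

Let $k_j$ maximize $E_k(q)$ over $l_j\le k<n_j$. Summing (3.1) and using (3.4), we get $\liminf_jE_{k_j}(q)\ge-2\tau$. Hence (3.3) holds, and we may assume that $x_{k_j}$ Δ-converges to some $z\in\Upsilon_0$.

Sum (3.1) at the point $z$ over $k_j\le k<n_j$, and at the point $q$ over $l_j\le k<k_j$. This gives
$$\liminf_jd^2(x_{k_j},z)\ge\ell-K\tau,\qquad\limsup_jd^2(x_{k_j},q)\le\ell+K\tau.$$
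By Lemma 2.1, $d^2(q,z)\le K\tau$. The same lemma with $y=h(z)$ gives $\limsup_jH(x_{k_j},z)\le0$. Since $G(x_{k_j},q)\le G(x_{k_j},z)+Kd(q,z)$, inequalities (3.2) and (3.3) yield
$$-2\tau\le-2(1-\theta)(\ell-K\tau)+K\sqrt\tau .$$
Letting $\tau\to0$, we obtain $\ell=0$.

**Step 2.** Since $\ell=0$, every subsequence of $(x_n)$ has a further subsequence inside an arbitrarily small ball centered in $\Upsilon$. By a diagonal argument, it has one that converges strongly to a point of $\Upsilon$. By (2.3), $H(z,p)\le0$ for $z\in\Upsilon$. Therefore $\limsup_nH(x_n,p)\le0$.

Put $\xi_n=E_n(p)+2(1-\theta)d^2(x_n,p)$. Along any subsequence on which $\xi_n\ge0$, inequalities (3.2) and (3.3) give $\xi_n\le H(x_n,p)+o(1)$. Hence $\limsup\xi_n\le0$. By (3.1),
$$d^2(x_{n+1},p)\le(1-2(1-\theta)\alpha_n)d^2(x_n,p)+\alpha_n\xi_n,$$
and Lemma 2.2, applied for large $n$, completes the proof. □

**Corollary 3.1.** *The iteration (1.1), under the hypotheses of Theorem 1.1, is a special case of Proposition 3.1.*

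*Proof.* Put $Q_i=P_C(T_i)_{\mu_i}$, and let $v_n$ be the bracket in (1.1). For $q\in\Upsilon$,
$$d(v_n,q)\le d(y_n,q)\le\sum_i\omega_id(Q_iu_n,q)\le d(u_n,q)\le d(x_n,q).$$
So $\delta_n(q)\ge0$ and the sequences are bounded. Suppose that $\delta_n(q)\to0$ along a subsequence, to which all limits below refer. Then every gap in this chain tends to zero. By Lemma 2.3 (i) and (2.1), $d(x_n,u_n)\to0$ and $d(y_n,S_\lambda y_n)\to0$.

Fix $i$ and write $u_n'=(T_i)_{\mu_i}u_n$ and $q'=(T_i)_{\mu_i}q$. Both gaps in $d(Q_iu_n,q)\le d(u_n',q')\le d(u_n,q)$ tend to zero. By (2.5) and (2.6), applied to $T_i$ and to $P_C$, both $d(u_n,u_n')$ and $d(u_n',Q_iu_n)$ tend to $d(q,q')$. Hence, by (2.3),
$$d^2(u_n,Q_iu_n)\le d^2(u_n',u_n)-d^2(u_n',Q_iu_n)\to0 .$$
It follows that $d(u_n,y_n)\to0$ and $d(x_n,v_n)\to0$.

Finally, for $y=J_1^fu_n$, the definition of the resolvent and monotonicity give
$$d^2(u_n,y)\le f(y,u_n)\le-f(u_n,y)\le d(x_n,u_n)d(u_n,y)/r_n.$$
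Thus $d(u_n,J_1^fu_n)\to0$, and $(*)$ follows from Δ-demiclosedness. □

We now turn to the new algorithm. For an admissible family put
$$Bx=\operatorname{bar}(Q_ix),\qquad Mx=\operatorname{bar}\big(\tfrac12x\oplus\tfrac12Q_ix\big).$$
By (2.1), (2.4) and the Lipschitz property of barycenters,
$$d^2(Mx,q)+\tfrac14\rho^2(x)\le d^2(x,q)\quad(q\in\Upsilon),\qquad d(x,Mx)\le\tfrac12\rho(x).\tag{3.5}$$
Starting from $a_0=b_0=c_0=x_0\in C$, define
$$\begin{cases}x_{n+1}=\alpha_nh(x_n)\oplus(1-\alpha_n)Mx_n,\\[2pt] a_{n+1}=Ma_n,\qquad b_{n+1}=\frac1{n+2}x_0\oplus\frac{n+1}{n+2}Bb_n,\qquad c_{n+1}=Bc_n.\end{cases}\tag{3.6}$$
The first sequence determines the limit, and the other three supply the worst-case bounds.

The next lemma starts from a metric form of the potential inequality known for Halpern's iteration in Hilbert spaces [10, 15, 19].

**Lemma 3.1.** *If all $Q_i$ are nonexpansive, then $\rho(b_n)\le R/(\sqrt{n+2}-1)$. If in addition $X$ is a Hilbert space and $n\ge1$, then $\rho(b_n)\le R/\sqrt n$.*

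*Proof.* The mapping $B$ is nonexpansive. Put $g_n=d(b_n,Bb_n)$ and $A_n=d(x_0,Bb_n)$. We claim that
$$(n+1)g_n^2+d^2(x_0,b_n)\le A_n^2.\tag{3.7}$$
This is clear for $n=0$. For $n\ge1$ and any $z$, (2.1) gives
$$(n+1)d^2(b_n,z)\le d^2(x_0,z)+n\,d^2(Bb_{n-1},z)-\tfrac n{n+1}A_{n-1}^2 .$$
With $z=b_{n-1}$, the induction hypothesis yields $d(b_n,b_{n-1})\le A_{n-1}/(n+1)$. With $z=Bb_n$ we then get
$$(n+1)g_n^2\le A_n^2-\tfrac{n^2}{(n+1)^2}A_{n-1}^2=A_n^2-d^2(x_0,b_n),$$
which proves (3.7).

Let $q=P_\Upsilon x_0$ and $\sigma^2=\sum_iw_id^2(Bb_n,Q_ib_n)$. Using (2.4), (2.2) and (3.7) in turn,
$$\sigma^2\le d^2(b_n,q)-d^2(Bb_n,q)\le2Rg_n+d^2(x_0,b_n)-A_n^2\le2Rg_n-(n+1)g_n^2 .$$
In a Hilbert space,
$$\rho^2(b_n)=\sigma^2+g_n^2\le2Rg_n-ng_n^2\le R^2/n.$$
In general, the bound on $\sigma$ reads $\sigma^2+(n+1)\big(g_n-\frac R{n+1}\big)^2\le\frac{R^2}{n+1}$. The Minkowski and Cauchy–Schwarz inequalities give
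$$\rho(b_n)\le\sigma+g_n\le\frac R{n+1}+\sqrt{1+\frac1{n+1}}\,\frac R{\sqrt{n+1}}=\frac R{\sqrt{n+2}-1}.\qquad\square$$

The constant $\gamma_n$ occurs in the exact analysis of Euclidean alternating projections by Zamani and Glineur [24]. The following argument works in every Hadamard space.

**Lemma 3.2.** *If $Q_i=P_{D_i}$ for closed convex sets $D_i\subset C$, then $\rho(c_n)\le\gamma_nR$.*

*Proof.* Give $C^m$ the Hadamard metric $(\sum_iw_id^2(x_i,y_i))^{1/2}$. Starting at $\xi_0=(x_0,\dots,x_0)$, project alternately onto $\prod_iD_i$ and onto the diagonal. This produces a sequence $(\xi_k)$ with $\xi_{2n}=(c_n,\dots,c_n)$.

Let $\mathbf q$ be the diagonal point with entries $P_\Upsilon x_0$. Put $g_k=d(\xi_k,\xi_{k+1})$ and $R_k=d(\xi_k,\mathbf q)$, so that $\rho(c_n)=g_{2n}$. We may assume $R_k>0$ for $k\le2n$. With $s_k=g_k/R_k$, inequality (2.3) gives $s_k\le1$ and $R_{k+1}^2\le(1-s_k^2)R_k^2$.

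The segment $[\xi_k,\mathbf q]$ lies in the set onto which $\xi_{k+1}$ is projected. By (2.1), for all $t\in[0,1]$,
$$g_{k+1}^2\le(1-t)g_k^2+tR_{k+1}^2-t(1-t)R_k^2 .$$
The choice $t=s_k^2$ gives $s_{k+1}\le s_k$. Hence $g_{2n}\le Rs(1-s^2)^n$ with $s=s_{2n}$. The maximum of $s(1-s^2)^n$ on $[0,1]$ is $\gamma_n$, attained at $s^2=1/(2n+1)$. □

The output $z_n$ of the algorithm is defined as follows.

- Let $\tilde x_n$ have the least residual among the $x_k$ with $n/2\le k\le n$.
- If $\rho(\tilde x_n)\le\rho(x_0)/(5\sqrt{n+1})$, put $z_n=\tilde x_n$.
- Otherwise, let $z_n$ have the least residual among $a_k,b_k,c_k$, $0\le k\le n$.

This rule uses neither $R$ nor any knowledge of the class of the $Q_i$.

**Theorem 3.1.** *Let $Q_1,\dots,Q_m$ be an admissible family, for instance the one given by the data of Theorem 1.1. Let $h:C\to C$ be a contraction and $x_0\in C\setminus\Upsilon$. Let $\alpha_n\in(0,1)$ satisfy $\sum\alpha_n=\infty$ and $\sup n\alpha_n<\infty$. Then $z_n$ converges strongly to $p=P_\Upsilon h(p)$, and $\rho(z_n)=o(n^{-1/2})$. Moreover, for every $n\ge1$:*

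(i) *$\rho(z_n)\le2R/\sqrt{n+1}$;*

(ii) *if all $Q_i$ are nonexpansive, then $\rho(z_n)\le R/(\sqrt{n+2}-1)$, and $\rho(z_n)\le R/\sqrt n$ when $X$ is a Hilbert space;*

(iii) *if all $Q_i$ are metric projections onto closed convex sets, then $\rho(z_n)\le\gamma_nR$.*

*For the data of Theorem 1.1, part (ii) applies whenever $S_\lambda$ is nonexpansive.*

*Proof.* By (3.5) and Δ-demiclosedness, Proposition 3.1 applies with $v_n=Mx_n$. Thus $x_n\to p$, and hence $v_n\to p$. Now (3.1) and (3.5) give
$$\tfrac14(1-\alpha_k)\rho^2(x_k)\le d^2(x_k,p)-d^2(x_{k+1},p)+o(\alpha_k).$$
The sums $\sum_{n/2\le k\le n}\alpha_k$ are bounded, so $\sum_{n/2\le k\le n}\rho^2(x_k)\to0$. Therefore $\rho(\tilde x_n)=o(n^{-1/2})$. Since $\rho(x_0)>0$, we have $z_n=\tilde x_n$ for all large $n$. This proves the first two assertions.

Now fix $n\ge1$. Quasi-nonexpansiveness gives $\rho(x_0)\le2R$. If $\tilde x_n$ passes the test, then $\rho(z_n)\le2R/(5\sqrt{n+1})$. This is smaller than each asserted bound. For (iii), note that $\gamma_n\ge(2e(n+1))^{-1/2}$ and $(2e)^{-1/2}>2/5$.

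If $\tilde x_n$ fails the test, then (ii) and (iii) follow from Lemmas 3.1 and 3.2. Part (i) follows from $\sum_{k=0}^n\rho^2(a_k)\le4R^2$, which is a consequence of (3.5). □

We next prove that these bounds are sharp. A *method* is a deterministic procedure that knows $X=C$, $x_0$, $R$, $n$ and the weights. In each of the rounds $0,1,\dots,n$ it submits finitely many points of $X$ and receives the values of all $Q_i$ at these points. The submitted points may depend arbitrarily on earlier answers. At the end it reports one of the submitted points. Our algorithm is such a method: in round $k$ it submits $x_k,a_k,b_k,c_k$.

We use the resisting oracle technique of Nemirovski and Yudin [17], constructing the family while the method runs. The space in the next lemma branches in a way that makes extrapolation useless.

**Lemma 3.3.** *Let $m\ge2$, $w_i=1/m$, $n\ge1$, $R>0$ and $0<s<1/\sqrt2$. Put*
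$$\zeta=1-\frac{ms^2}{m-1},\qquad\Lambda=R(1-s^2)\zeta^{n-1}.$$
*There are a Hadamard space $X$ and a point $x_0\in X$ with the following property. For every method there are geodesic segments $D_1,\dots,D_m$ with $\bigcap_iD_i=\{q\}$ and $d(x_0,q)=R$ such that, for $Q_i=P_{D_i}$:*

(i) *every submitted point satisfies $d(x,q)\ge\Lambda$ and $\rho(x)\ge s\Lambda$;*

(ii) *$d(x,q)\le\sqrt{1+s^{-2}}\,\rho(x)$ for all $x\in X$.*

*Proof.* **Step 1: a Euclidean model.** In $\mathbb R^m$ take a unit vector $e$ and unit vectors $u_1,\dots,u_m\perp e$ with $\langle u_i,u_j\rangle=-1/(m-1)$ for $i\ne j$. Put $v_i=\sqrt{1-s^2}\,e+su_i$. Then $\langle v_i,v_j\rangle=\zeta\in(0,1)$ for $i\ne j$. Define
$$x_0=Re,\qquad t_k=R\sqrt{1-s^2}\,\zeta^{k-1},\qquad D_i=[0,t_1v_i],\qquad q=0.$$
Consider the increasing compact convex sets $K_0=\{x_0\}$,
$$K_k=\operatorname{conv}\Big(\{x_0\}\cup\bigcup_i[t_kv_i,t_1v_i]\Big)\ \ (1\le k\le n),\qquad K_{n+1}=\operatorname{conv}\Big(\{x_0\}\cup\bigcup_iD_i\Big).$$
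Checking on the generating points, we find that $\langle y,v_i\rangle\in[t_{k+1},t_1]$ on $K_k$ for $k\le n$, and that $\langle y,e\rangle\ge\Lambda$ on $K_n$. Therefore
$$P_{D_i}K_k\subset K_{k+1}\quad(0\le k\le n),\qquad\|y\|\ge\Lambda\quad(y\in K_n).\tag{3.8}$$
The largest eigenvalue of the Gram matrix of the $v_i$ is $1+(m-1)\zeta=m(1-s^2)$. Hence
$$\rho^2(y)\ge\|y\|^2-\frac1m\sum_i\langle y,v_i\rangle^2\ge s^2\|y\|^2,\qquad y\in K_{n+1}.\tag{3.9}$$

**Step 2: the space.** Put $Y_{n+1}=K_{n+1}$. For $k=n,\dots,0$, let $Y_k$ be obtained by gluing countably infinitely many copies of $Y_{k+1}$ along their subset $K_k$. Each copy embeds isometrically, and points $x,y$ in different copies are at distance $\min_{a\in K_k}[d(x,a)+d(a,y)]$.

Gluing CAT(0) spaces along a common complete convex subset gives a CAT(0) space [7, Theorem II.11.3]. The space $Y_k$ is also complete. Indeed, a Cauchy sequence either has a subsequence in one copy, or has a subsequence in pairwise distinct copies. In the second case the subsequence approaches the compact set $K_k$. Put $X=Y_0$.

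**Step 3: the answers.** Put $Y_0^*=X$. Suppose that before round $k$ we have selected a copy $Y_k^*\subset X$ of $Y_k$, with its subset $K_k^*$. After the points of round $k$ are submitted, select a copy $Y_{k+1}^*\subset Y_k^*$ such that $Y_{k+1}^*\setminus K_k^*$ contains no point submitted so far. At the end, place the $D_i$ and $q$ in $K^*=Y_{n+1}^*$, which we identify with $K_{n+1}$.

Let $x$ be submitted in round $k$. Either $x\in K_k^*$, or $x\in Y_l^*\setminus Y_{l+1}^*$ for some $l\le k$. Since $K_l^*\subset K_k^*$, in both cases
$$d(x,y)=\min_{a\in K_k^*}\big[d(x,a)+\|a-y\|\big],\qquad y\in K^*.\tag{3.10}$$
Thus $P_{D_i}x=P_{D_i}a$ for some $a\in K_k^*$, and this point lies in $K_{k+1}^*$ by (3.8). By (3.10), its coordinates depend only on the function $d(x,\cdot)$ on $K_k^*$. The answers in round $k$ are therefore independent of all later selections, and can be given as soon as $Y_{k+1}^*$ is chosen.

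**Step 4: the estimates.** Let $\pi=P_{K^*}$. By (2.3) and (3.9), every $x\in X$ satisfies
$$\rho^2(x)\ge d^2(x,\pi x)+s^2\|\pi x\|^2,\qquad\|\pi x\|\le d(x,q)\le d(x,\pi x)+\|\pi x\|.$$
The Cauchy–Schwarz inequality gives (ii). If $x$ was submitted, then $\pi x\in K_n^*$ by (3.10), and (i) follows from (3.8). □

**Theorem 3.2.** *Fix $n\ge1$, $R>0$, $m$ and the weights. In each case below, for every method there is an admissible family with $d(x_0,\Upsilon)=R$ for which all submitted points satisfy the stated inequality.*

(i) *In any infinite-dimensional Hilbert space: $\rho(x)\ge2R/\sqrt{n+1}$.*

(ii) *In any infinite-dimensional Hilbert space, if all $w_i\le1/2$: $\rho(x)\ge R/\sqrt n$, with all $Q_i$ affine and nonexpansive.*

(iii) *In a Hadamard space with base point $x_0$ depending only on $m,n,R$, if $m\ge2$ and $w_i=1/m$: $\rho(x)\ge(1-\frac1{2m-2})\gamma_nR$, with all $Q_i$ projections onto geodesic segments.*

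*Proof.* In (i) and (ii) we may take $x_0=0$. Put $\varepsilon=R/\sqrt{n+1}$ and fix a two-dimensional subspace $E$. After the points of round $k$ are submitted, choose a unit vector $e_k$ orthogonal to $E$, to $e_0,\dots,e_{k-1}$ and to all points submitted so far. At the end put $q=\varepsilon\sum_{k=0}^ne_k$, so that $\|q\|=R$.

(i) Let all $Q_i$ equal the following mapping $Q$. If $x$ is first submitted in round $k$, then $Qx=x+2\varepsilon e_k$. If $x$ is never submitted, then $Qx=q$.

For $x$ first submitted in round $k$ we have $\langle x-q,e_k\rangle=-\varepsilon$. Hence $x\neq q$, $\|Qx-q\|=\|x-q\|$ and $\rho(x)=2\varepsilon$. Thus $Q$ is quasi-nonexpansive with $F(Q)=\{q\}$. If $\|y_j-Qy_j\|\to0$, then $Qy_j=q$ for large $j$, so $y_j\to q$. Hence $Q$ is Δ-demiclosed.

(ii) We perturb a shift operator, of the kind used for one mapping in [19], by terms that cancel in the mean. Since all $w_i\le1/2$, there is a closed, possibly degenerate, planar polygon with side lengths $w_i$. Equivalently, there are unit vectors $u_i\in E$ with $\sum_iw_iu_i=0$. Put
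$$\beta=\frac{n+1}n\,\varepsilon\le2\varepsilon,\qquad\sigma=\sqrt{2\varepsilon\beta-\beta^2},\qquad x^{(k)}=\langle x,e_k\rangle,$$
$$Q_ix=\sum_{k<n}x^{(k)}e_{k+1}+x^{(n)}e_0+\Big(1-\frac{x^{(n)}}\varepsilon\Big)(\beta e_0+\sigma u_i).$$
Then $Q_iq=q$. The linear part of $Q_i$ sends $e_k$ to $e_{k+1}$ for $k<n$, sends $e_n$ to the unit vector $((\varepsilon-\beta)e_0-\sigma u_i)/\varepsilon$, and vanishes on $\{e_0,\dots,e_n\}^\perp$. The images of $e_0,\dots,e_n$ are orthonormal, so $Q_i$ is nonexpansive.

A fixed vector $y$ of the linear part satisfies $y^{(0)}=\dots=y^{(n)}$ and $y^{(0)}=-y^{(n)}/n$, which forces $y=0$. Hence $\Upsilon=\{q\}$.

If $x$ is submitted in round $k$, then $x^{(l)}=0$ for $l\ge k$. So $Q_ix$ involves only $u_i$ and $e_0,\dots,e_k$, and can be supplied in that round. In particular $x^{(n)}=0$, whence
$$Q_ix=Bx+\sigma u_i,\qquad Bx=\beta e_0+\sum_{l<n}x^{(l)}e_{l+1},\qquad\Big\langle x-Bx,\sum_{l=0}^ne_l\Big\rangle=-\beta .$$
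Consequently,
$$\rho^2(x)=\sigma^2+\|x-Bx\|^2\ge2\varepsilon\beta-\beta^2+\frac{\beta^2}{n+1}=\varepsilon\beta=\frac{R^2}n .$$

(iii) Apply Lemma 3.3 with $s^2=1/(2n+1)$. By Bernoulli's inequality,
$$s\Lambda=\gamma_nR\Big(1-\frac1{2n(m-1)}\Big)^{n-1}\ge\Big(1-\frac1{2m-2}\Big)\gamma_nR.\qquad\square$$

Letting $m\to\infty$ in (iii), we see that for each $n$ the constant $\gamma_n$ is the smallest one valid for all Hadamard spaces and all numbers of sets.

## 4. Application to Minimization Problems

Let $\varphi_1,\dots,\varphi_m:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, with a common minimizer. The proximal mappings
$$Q_ix=\operatorname*{argmin}_{y\in X}\big[\varphi_i(y)+\tfrac12d^2(x,y)\big]$$
are nonexpansive, and $F(Q_i)=\operatorname{argmin}\varphi_i$ [4].

**Theorem 4.1.** *Let $\Upsilon=\bigcap_i\operatorname{argmin}\varphi_i$, and let $h$, $x_0$ and $\alpha_n$ be as in Theorem 3.1. Then $z_n$ converges strongly to $p=P_\Upsilon h(p)$, and $\rho(z_n)\le R/(\sqrt{n+2}-1)$ for $n\ge1$. Even for two functions with equal weights, no method can guarantee a residual below $\gamma_nR/2$ in all Hadamard spaces.*

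*Proof.* Apply Theorem 3.1 (ii). For the last assertion, apply Theorem 3.2 (iii) with $m=2$ and take indicator functions of the segments. □

In a Hilbert space, the weighted sum of the Moreau envelopes has a $1$-Lipschitz gradient and exceeds its minimum by at least $\rho^2/2$. Nesterov's method [18] therefore gives $\rho=O(R/n)$. By Theorem 4.1, this rate cannot be extended to all Hadamard spaces.

Under an error bound, the obstruction also applies to the distance from the solution set.

**Theorem 4.2.** *Let $L\ge2$. Suppose that the $Q_i$ are projections onto closed convex sets $D_i$ with intersection $\Upsilon\ne\emptyset$, and that $d(x,\Upsilon)\le L\rho(x)$ for all $x$. Then*
$$d(c_n,\Upsilon)\le R\Big(\frac{L^2-1}{L^2+1}\Big)^{n/2}.$$
*Conversely, let $m\ge2$, $w_i=1/m$, $n\ge1$ and $R>0$. There are a Hadamard space and a point $x_0$ such that, for every method, some family of this kind with $d(x_0,\Upsilon)=R$ satisfies*
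$$d(x,\Upsilon)\ge R\Big(1-\frac m{(m-1)(L^2-1)}\Big)^n$$
*at all submitted points.*

*Proof.* Let $q=P_\Upsilon c_n$. Since $Q_ic_n\in D_i$, inequalities (2.4) and (2.3) give
$$d^2(c_{n+1},q)+\rho^2(c_{n+1})\le\sum_iw_id^2(Q_ic_n,q)\le d^2(c_n,q)-\rho^2(c_n).$$
Hence $(1+L^{-2})d^2(c_{n+1},\Upsilon)\le(1-L^{-2})d^2(c_n,\Upsilon)$. For the converse, use Lemma 3.3 with $s^2=1/(L^2-1)$ and note that $\Lambda\ge R\zeta^n$. □

Thus halving the distance takes of the order of $L^2$ rounds in the worst case over Hadamard spaces. In Hilbert spaces, the accelerated bound above shows that $O(L)$ rounds suffice.

## 5. Examples

*Example* 5.1. Theorem 1.1 needs a restriction on $\beta_n$. Let $X=C=\mathbb R$, $f=0$, $N=1$, $T_1=I$, $S=0$, $\lambda=1/2$ and $h\equiv1$, so that $\Upsilon=\{0\}$. With $\alpha_n=1-\beta_n=1/(n+1)$, the iteration (1.1) becomes
$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-\alpha_n/2)x_n .$$
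Lemma 2.2, applied to $|x_n-2/3|$, shows that $x_n\to2/3\notin\Upsilon$.

*Example* 5.2. Take the Euclidean model of Lemma 3.3 with $m=2$. It consists of two segments in the plane that meet at the angle $2\arcsin s$. A direct computation gives
$$c_k=R(1-s^2)^ke,\qquad\rho(c_k)=Rs(1-s^2)^k.$$
For $s^2=1/(2n+1)$, equality holds in Lemma 3.2.

For $R=1$, the bounds of Theorem 3.1 have the following rounded values.

| $n$ | $2/\sqrt{n+1}$ | $1/(\sqrt{n+2}-1)$ | $1/\sqrt n$ | $\gamma_n$ |
|---|---|---|---|---|
| 1 | 1.414 | 1.366 | 1.000 | 0.385 |
| 10 | 0.603 | 0.406 | 0.316 | 0.134 |
| 100 | 0.199 | 0.110 | 0.100 | 0.043 |

## 6. Conclusion

For the data of Theorem 1.1, and for every finite admissible family, strong convergence to the viscosity point can be combined with an explicit residual bound at each step, from any starting point outside $\Upsilon$. Among deterministic methods, the bounds are exactly optimal in three settings: admissible families, nonexpansive families in Hilbert spaces with weights at most $1/2$, and projections in Hadamard spaces when the number of sets is unrestricted. For nonexpansive families with such weights in general Hadamard spaces, our upper and lower bounds differ by a factor $1+O(n^{-1/2})$. We have not determined the exact value for finite $n$ in that case.
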